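# Out-of-Distribution Detection with Transformers: An Elementary Proof of Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) state that out-of-distribution (OOD) detection with transformers is learnable in the separate space exactly when the input set is finite. Their proof relies on two universal approximation theorems, VC-dimension bounds, and the learning theory of Fang et al. (2022). We give a short, self-contained proof that uses none of these. One scalar attention head assigns distinct numbers to the $n$ inputs, and one ReLU unit per input turns these numbers into arbitrary labels. Learnability follows for every transformer whose depth times feed-forward width is at least $n$, with an explicit rate and without the original condition on the loss. The converse compares two uniform distributions. The original theorem offers a deep architecture or a two-layer one. We obtain the deep one as stated. The two-layer one needs a width that grows with $n$: we give a counterexample for the printed width and prove the corrected statement.

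## 1 Introduction

A classifier is trained on in-distribution (ID) data, but after deployment it may meet inputs from none of the training classes. OOD detection asks it to reject those inputs and still classify the others. The difficulty is that the learner never sees an outlier.

Transformers are a common backbone for this task, so it is natural to ask when they can learn it at all. Fang et al. (2022) made the question precise. The notation is explained in Section 2.

**Definition 1.1** (Fang et al. (2022), Strong learnability). OOD detection is *learnable* in a domain space $\mathcal D_{XY}$ for a hypothesis space $\mathcal G$ if some algorithm $\mathbf A$ with outputs in $\mathcal G$ and some sequence $\epsilon(N)\downarrow 0$ satisfy
$$
\mathbb E_{S\sim D_{X_IY_I}^N}\Big[\mathcal L_D^\alpha(\mathbf A(S))-\inf_{g\in\mathcal G}\mathcal L_D^\alpha(g)\Big]\le\epsilon(N)
\tag{1}
$$
for all sample sizes $N$, all $D\in\mathcal D_{XY}$ and all $\alpha\in[0,1]$.

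Fang et al. characterized learnability for fully connected networks. The following is the counterpart for the transformer hypothesis space $\mathcal H$.

**Theorem 1.2** (As stated by Zhou et al. (2024), Theorem 3.2). *Assume that $\ell(y_2,y_1)\le \ell(K+1,y_1)$ for all ID labels $y_1,y_2$. Then OOD detection is learnable in the separate space $\mathcal D^s_{XY}$ for $\mathcal H$ if and only if $|\mathcal X|<\infty$. In the finite case it can be learned with depth $l$ and budget $m$, where*

*(a) $m=(\hat d_0,2,1,1,4)$ and $l=\mathcal O\big(\tau(1/\delta)^{\hat d_0\tau}\big)$ for some $\delta>0$, or*

*(b) $m=(K+1)\cdot(2w,1,1,w,2w)$ with $w=\tau(2\tau\hat d_0+1)$, and $l=2$.*

The published proof approximates continuous functions on compact sets, although the positive part of the theorem concerns finitely many points. This suggests a question.

> *Can Theorem 1.2 be proved directly from the definitions, and how large does the transformer have to be?*

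Our **main contributions** are the following. **(1)** We prove the equivalence and option (a), and hence Theorem 1.2, from first principles. The only facts needed beyond elementary calculus and probability are that distinct exponentials are linearly independent and that a nonzero real-analytic function on $\mathbb R$ has isolated zeros. **(2)** The same proof removes the loss condition, gives a convergence rate, and treats deep and shallow networks together. **(3)** We show that option (b), read as a claim on its own, is false, and we repair it by changing one entry of the budget.

## 2 Notations and preliminaries

**Notations.** The input set is $\mathcal X\subset\mathbb R^{\hat d_0\times\tau}$, and the $\tau$ columns of an input are its *tokens*. The ID labels are $\mathcal Y_I=\{1,\dots,K\}$, the OOD label is $K+1$, and $\mathcal Y=\mathcal Y_I\cup\{K+1\}$. As in Fang et al. (2022), a loss $\ell:\mathcal Y^2\to[0,\infty)$ vanishes exactly on the diagonal. Its smallest and largest positive values are $\ell_{\min}$ and $\ell_{\max}$.

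A domain $D$ consists of an ID distribution $D_{X_IY_I}$ on $\mathcal X\times\mathcal Y_I$ and an OOD distribution $D_{X_O}$ on $\mathcal X$. The risks of $g:\mathcal X\to\mathcal Y$ are
$$
\mathcal L^{\rm in}_D(g)=\mathbb E_{(x,y)\sim D_{X_IY_I}}\,\ell(g(x),y),\qquad
\mathcal L^{\rm out}_D(g)=\mathbb E_{x\sim D_{X_O}}\,\ell(g(x),K+1),
$$
and $\mathcal L_D^\alpha=(1-\alpha)\mathcal L_D^{\rm in}+\alpha\mathcal L_D^{\rm out}$. The *separate space* $\mathcal D^s_{XY}$ consists of all domains whose ID and OOD inputs have disjoint supports.

**The transformer hypothesis space.** We use the model of Zhou et al. (2024). An input layer $F$ maps each token affinely into $\mathbb R^{\hat d}$. Our results hold whether or not a ReLU follows it. A block acts on $\mathbf h\in\mathbb R^{\hat d\times\tau}$ by ${\rm FF}\circ{\rm Att}$, where
$$
{\rm Att}(\mathbf h)=\mathbf h+\sum_{i=1}^{h}W_O^iW_V^i\mathbf h\;\sigma\big[(W_K^i\mathbf h)^\top W_Q^i\mathbf h\big],
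$$
$$
{\rm FF}(\mathbf h)=\mathbf h+W_2\,{\rm Relu}(W_1\mathbf h+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top,
$$
and $\sigma$ applies softmax to each column.

**Definition 2.1** (Budget). The budget $m=(\hat d,h,m_h,m_V,r)$ lists five positive integers: the hidden dimension, the number of heads, the key and query dimension, the value dimension, and the number of ReLU units in ${\rm FF}$.

**Definition 2.2** (Classifier). The logits of a final state $\mathbf h$ are
$$
f^k=W_{4,k}(W_{3,k}\mathbf h+b_{3,k})^\top+b_{4,k},\qquad k\in\mathcal Y,
$$
with $W_{3,k}\in\mathbb R^{1\times\hat d}$, $W_{4,k},b_{3,k}\in\mathbb R^{1\times\tau}$ and $b_{4,k}\in\mathbb R$. The *maximum value* classifier returns $\arg\max_k f^k$, breaking ties in a fixed order. The *score-based* classifier returns $K+1$ if $E(f)<\lambda$, and $\arg\max_k f^k$ otherwise. The scores named by Zhou et al. are the softmax score, for which we take $\lambda\in(0,1)$, and the energy score with temperature $T>0$:
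$$
E(f)=\max_{k\le K}\frac{e^{f^k}}{\sum_{j\le K+1}e^{f^j}},\qquad\qquad E(f)=T\log\sum_{k\le K}e^{f^k/T}.
$$

**Definition 2.3** (Hypothesis spaces). $\mathcal H^{(l,m)}$ is the set of maps $\mathcal X\to\mathcal Y$ obtained by composing $F$, then $l$ blocks of budget $m$, then a classifier. We put $\mathcal H=\bigcup_{l,m}\mathcal H^{(l,m)}$.

**Position encoding.** In Zhou et al. (2024) the inputs carry a position encoding. We use only one consequence of this:

> **(P)** No element of $\mathcal X$ is a column permutation of a different element.

Both approximation theorems used in their proof come with a convention that gives (P). In Jiang and Li (2024), tokens at different positions lie in disjoint sets. In Yun et al. (2020) the encoding is trainable, and on a finite set one obtains (P) by adding $tL\mathbf 1$ to column $t$, with $L$ large.

## 3 Theoretical results

### 3.1 OOD detection in the separate space

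**Conditions for learnability.** All that we need to know about transformers is the following interpolation property.

**Lemma 3.1.** *If $|\mathcal X|=n<\infty$ and $lr\ge n$, then $\mathcal H^{(l,m)}$ contains every map $\mathcal X\to\mathcal Y$, whatever the other four entries of $m$ are.*

**Theorem 3.2** (Necessary and sufficient condition for learnability). *For every loss $\ell$, OOD detection is learnable in $\mathcal D^s_{XY}$ for $\mathcal H$ if and only if $|\mathcal X|<\infty$. More precisely:*

1. *If $|\mathcal X|=n<\infty$, it is learnable for $\mathcal H$ and for every $\mathcal H^{(l,m)}$ with $lr\ge n$, at the rate $\epsilon(N)=\ell_{\max}\sqrt{nK/N}$.*
2. *If $\mathcal X$ is infinite, it is learnable neither for $\mathcal H$ nor for any $\mathcal H^{(l,m)}$.*

Both results remain true if we fix any one classifier of Definition 2.2, or if we enlarge the hypothesis spaces by allowing further scores. The proofs are in Appendix B.

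### 3.2 Capacity needed for learnability

**The deep architecture.** For $m=(\hat d_0,2,1,1,4)$, Theorem 3.2 gives learnability at depth $l=\lceil n/4\rceil$. This is at most $\tau(1/\delta)^{\hat d_0\tau}$ whenever $n\le(1/\delta)^{\hat d_0\tau}$. One may take $\delta=n^{-1/(\hat d_0\tau)}$, or the mesh of any uniform grid on the unit cube that puts the unencoded inputs in different cells. This proves option (a) and completes the proof of Theorem 1.2.

**The two-layer architecture.** Theorem 3.2 gives option (b) as printed when $n\le4(K+1)w$. For larger $n$, it gives option (b) once the last entry of the budget is raised to $\lceil n/2\rceil$. The printed budget does not suffice in general.

**Theorem 3.3** (Failure of the fixed two-layer budget). *Let $K=\tau=\hat d_0=1$, so that option (b) prescribes $m=(12,2,2,6,12)$. For $\mathcal X=\{1,\dots,5000\}$ and any loss, OOD detection is not learnable in $\mathcal D^s_{XY}$ for $\mathcal H^{(2,m)}$.*

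The proof, in Appendix C, counts linear pieces. It is not used in the proof of Theorem 3.2.

## 4 Related works

The learning framework is due to Fang et al. (2022), and the transformer statement to Zhou et al. (2024). Garov and Chaudhuri (2025) proved impossibility results that need no bound on the VC dimension of the hypothesis space. The plan of identifying a sequence by attention and then labelling it by feed-forward layers goes back to Yun et al. (2020). The results closest to Lemma 3.1 are those of Kajitsuka and Sato (2024), Madden et al. (2024) and Alcalde et al. (2026). Appendix A says which ideas we borrow and what we simplify.

## 5 Conclusion

On a finite input set, a transformer with one ReLU unit per input realizes every labelling, so a learner can fit the sample and reject everything else. On an infinite input set, no sample size suffices to tell an unseen inlier from an outlier. These two observations prove the characterization, with no approximation theory and no comparison between ID and OOD penalties.

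## Impact Statement

This work concerns the existence of a learner. It gives no guarantee for detectors trained by gradient methods.

## Appendix A. Detailed related works

**The original proof.** For sufficiency, Zhou et al. (2024) rerun the proof of Theorem 10 of Fang et al. (2022), including its Lemmas 13–16. They substitute the approximation theorems of Yun et al. (2020) and Jiang and Li (2024) for the one on fully connected networks. For necessity, they combine Theorem 5 of Fang et al. with the VC bounds of Bartlett and Maass (2003). Appendix B uses none of these results.

**Theory of OOD detection.** Rejecting whatever the sample does not certify as ID is a known idea. It appears in Fang et al. (2022) and in the Maximal Zero OOD Risk Procedure of Garov and Chaudhuri (2025). We regard it as a tie-breaking rule for empirical risk minimization over all maps. One inequality then handles classification and detection together, and the loss condition is never needed. Our necessity proof is a no-free-lunch argument. Garov and Chaudhuri prove a general theorem of this kind, and we give a direct version that deletes a single point.

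**Interpolation by transformers.** One could shorten the original proof by quoting a memorization theorem, but this moves the work into the quoted result.

- Kajitsuka and Sato (2024) project tokens to scalars and separate sequences with one rank-one head. They use quantitative estimates for the Boltzmann operator, and their feed-forward layer grows with $n\tau$.
- Madden et al. (2024) work in hidden dimension one and obtain injectivity from real analyticity. They vary the token and position embeddings and use the transcendence of $e$. Their feed-forward layer is also wide.
- Alcalde et al. (2026) reach feed-forward width 4. They pass from hardmax to softmax attention, and they require trainable skip connections and dimension at least two.

As stated, none of these gives option (a). We borrow the scalar projection from the first and the use of analyticity from the second. The fact that a softmax average, as a function of its parameters, determines the token distribution is used by Furuya et al. (2025) in a Stone–Weierstrass argument. Combining these ideas with a single tied weight reduces separation to one function of one variable, with no estimates.

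Interpolation with one ReLU per point is standard (Zhang et al., 2017), and residual blocks with a single unit were studied by Lin and Jegelka (2018). We place the values to be labelled above all the labels and process them from the top. One coordinate then suffices for any division of the units among the blocks.

## Appendix B. Proof and remarks of Theorem 3.2

We begin with the interpolation lemma.

*Proof of Lemma 3.1.* Fix a map $g:\mathcal X\to\mathcal Y$. Padding all weights with zeros reduces the claim to the budget $m=(1,1,1,1,r)$. The hidden state is then a row of $\tau$ numbers, and we follow its first entry.

**Step 1: one attention head separates the inputs.** Only finitely many tokens occur in $\mathcal X$. Choose a vector $a$ that is not orthogonal to the difference of any two distinct tokens. Choose $b$ so that $a^\top\xi+b>K+1$ for every token $\xi$. Let
$$
F(x)=a^\top x+b\mathbf 1^\top=(z_1,\dots,z_\tau).
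$$
These entries are positive, so a ReLU would not change them. By (P), the multiset $\{z_1,\dots,z_\tau\}$ determines $x$.

In the first block take $W_K=W_V=1$ and $W_Q=W_O=s$. After attention, the first entry is
$$
\psi_x(s)=z_1+s\,\frac{\sum_t z_te^{sz_1z_t}}{\sum_t e^{sz_1z_t}}
=z_1+s\,(\log M_x)'(sz_1),\qquad M_x(u):=\sum_{t=1}^\tau e^{uz_t}.
$$
The function $\psi_x$ determines $z_1=\psi_x(0)\neq0$, and therefore $(\log M_x)'$. Since $M_x(0)=\tau$, it determines $M_x$. By linear independence of exponentials, it determines the multiset of the $z_t$, and hence $x$.

So for $x\ne x'$ the real-analytic function $\psi_x-\psi_{x'}$ is not identically zero, and it has at most countably many zeros. Fix $s>0$ that avoids these zeros for all pairs. The $n$ numbers $\psi_x(s)$ are then distinct and exceed $K+1$. List them as $u_1<\dots<u_n$, and put $u_0=K+1$. Let $y_p$ be the label that $g$ assigns to the input with value $u_p$.

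**Step 2: each feed-forward layer writes $r$ labels.** Set $W_O=0$ in all later blocks, so that their attention layers are the identity. Suppose that $u_1,\dots,u_j$ are still unchanged, and that $u_p$ has been replaced by $y_p$ for every $p>j$. Before the first feed-forward layer this holds with $j=n$.

Put $i=\max\{j-r,0\}$. Using at most $r$ units, the next feed-forward layer can apply the map
$$
\phi(u)=u+\sum_{p=i+1}^{j}c_p\,{\rm Relu}(u-u_{p-1}).
$$
At $u=u_p$, the unit with index $p$ is positive and those with larger indices vanish. We can therefore choose $c_{i+1},\dots,c_j$, in this order, so that $\phi(u_p)=y_p$ for $i<p\le j$. Also, $\phi$ fixes every number $u\le u_i$. This includes $u_1,\dots,u_i$ and all labels already written, because labels are at most $u_0$.

Thus the supposition now holds with $i$ in place of $j$. Since $lr\ge n$, after $l$ blocks the first entry is $v=g(x)$ for every input $x$.

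**Step 3: the classifier reads the label.** For $C>0$ take $W_{3,k}=1$, $b_{3,k}=0$, $W_{4,k}=(2Ck,0,\dots,0)$ and $b_{4,k}=-Ck^2$. Then
$$
f^k=C(2kv-k^2)=C\big(v^2-(v-k)^2\big).
\tag{2}
$$
The logit with $k=v$ is at least $C$ and exceeds every other logit by at least $C$. Hence the maximum value classifier returns $v$.

A score-based classifier does the same when $C$ is large. If $v=K+1$, both of its branches return $K+1$. If $v\le K$, then as $C\to\infty$ the softmax score tends to $1$ and the energy score tends to $\infty$, so eventually $E(f)\ge\lambda$. ∎

*Proof of Theorem 3.2.*

**First, sufficiency.** Let $|\mathcal X|=n$ and $D\in\mathcal D^s_{XY}$. Let $q$ be the probability mass function of $D_{X_IY_I}$, and let $\hat q$ be the empirical one of the sample $S$. Define $\mathbf A(S)=\hat g$ by
$$
\hat g(x)\in\arg\min_{k\in\mathcal Y}\sum_{y\in\mathcal Y_I}\hat q(x,y)\,\ell(k,y).
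$$
If $x$ does not occur in $S$, every $k$ is a minimizer, and we choose $K+1$. By Lemma 3.1, $\hat g\in\mathcal H^{(l,m)}\subset\mathcal H$ whenever $lr\ge n$.

The ID and OOD supports are disjoint, so $\mathcal L_D^{\rm out}(\hat g)=0$ almost surely. Given any $g:\mathcal X\to\mathcal Y$, put $\Delta(x,y)=\ell(\hat g(x),y)-\ell(g(x),y)$. Then $|\Delta|\le\ell_{\max}$, and $\sum\hat q\Delta\le0$ by the choice of $\hat g$. Here and below, sums run over the $nK$ pairs $(x,y)$. It follows that
$$
\mathcal L^\alpha_D(\hat g)-\mathcal L^\alpha_D(g)
\le(1-\alpha)\sum q\Delta
\le(1-\alpha)\sum(q-\hat q)\Delta
\le\ell_{\max}\sum|q-\hat q|.
$$
The last bound does not depend on $g$ or $\alpha$. Each $\hat q(x,y)$ has mean $q(x,y)$ and variance at most $q(x,y)/N$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\sum|q-\hat q|\le\sum\sqrt{q/N}\le\sqrt{nK/N}.
$$
This is (1) with the stated rate.

**Second, necessity.** Each of our hypothesis spaces contains the constant maps $1$ and $K+1$: set $W_{4,k}=0$ and use the values (2) as biases. Suppose that $\mathcal X$ is infinite and that $\mathbf A$ satisfies (1). Fix $N$ and put $\eta=\epsilon(N)/\ell_{\min}$. For a finite nonempty set $Z\subset\mathcal X$, let $U_Z$ be the uniform distribution on $Z\times\{1\}$.

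Take $|Z|\ge2$, and pair the ID distribution $U_Z$ with an OOD point mass outside $Z$. The constant $1$ has zero ID risk. So (1) with $\alpha=0$ bounds the average over $x\in Z$ of $\Pr[\mathbf A(S)(x)\ne1]$ by $\eta$. Hence some $x\in Z$ satisfies
$$
\Pr_{S\sim U_Z^N}[\mathbf A(S)(x)=1]\ge1-\eta .
$$
Next, pair $U_{Z\setminus\{x\}}$ with the OOD point mass at $x$. The constant $K+1$ has zero OOD risk, so (1) with $\alpha=1$ gives
$$
\Pr_{S\sim U_{Z\setminus\{x\}}^N}[\mathbf A(S)(x)=1]\le\eta .
$$
A sample from $U_Z^N$ contains $x$ with probability at most $N/|Z|$. Conditioned on missing $x$, it has law $U^N_{Z\setminus\{x\}}$. Therefore
$$
1-\eta\le\eta+N/|Z|.
$$
Letting $|Z|\to\infty$ gives $\epsilon(N)\ge\ell_{\min}/2$ for every $N$, which contradicts $\epsilon(N)\to0$. ∎

**Remark B.1.** With $q$ in place of $\hat q$, the sufficiency argument gives, for each domain, a single $g\in\mathcal H^{(l,m)}$ that minimizes $\mathcal L_D^\alpha$ over all maps and for all $\alpha$. So the theorem also holds if learning "with $g$" is read as the existence of one optimal network.

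**Remark B.2.** The necessity proof of Zhou et al. (2024) uses finite VC dimension, so it treats one pair $(l,m)$ at a time. By Lemma 3.1, the union $\mathcal H$ has infinite VC dimension when $\mathcal X$ is infinite. The argument above covers this case too.

**Remark B.3.** The use of $\alpha=0$ and $\alpha=1$ is only a convenience. The left side of (1) is Lipschitz in $\alpha$, so (1) on $(0,1)$ implies (1) on $[0,1]$.

## Appendix C. Proof and remarks of Theorem 3.3

*Proof.* Take $g\in\mathcal H^{(2,m)}$ and regard its network as a function on $\mathbb R$. Since $\tau=1$, each softmax inside a block equals $1$, so attention is linear. On an interval where its input is affine, a layer of $12$ ReLU units creates at most $12$ breakpoints. There are at most three such layers, counting a possible ReLU in $F$. Hence $\mathbb R$ splits into at most $13^3=2197$ intervals, on each of which $(f^1,f^2)$ is affine.

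For $K=1$, the logit vectors that receive label $1$ form a convex set. For the maximum value classifier this set is a half-plane. A score-based classifier intersects it with a second half-plane, because the two scores are $1/(1+e^{f^2-f^1})$ and $f^1$.

Let the ID distribution be uniform on the $2500$ odd points of $\mathcal X$, and let the OOD distribution be uniform on the $2500$ even points. Two odd points lie in the same interval. If $g$ labels both of them $1$, then by convexity it also labels an even point between them $1$. So every $g\in\mathcal H^{(2,m)}$ errs somewhere, and
$$
\mathcal L_D^{\rm in}(g)+\mathcal L_D^{\rm out}(g)\ge\ell_{\min}/2500 .
$$
The space $\mathcal H^{(2,m)}$ contains both constant maps. Adding (1) at $\alpha=0$ and at $\alpha=1$ would therefore give $2\epsilon(N)\ge\ell_{\min}/2500$ for all $N$, a contradiction. ∎

**Remark C.1.** Option (b) comes from Lemma 3.1 of Zhou et al. (2024), which asserts universal approximation at a fixed budget. In the representation theorem of Jiang and Li (2024), the dimension $2\tau\hat d_0+1$ is indeed fixed. However, the feed-forward networks there must approximate general continuous functions, so their size is not fixed.

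**Remark C.2.** Zhou et al. (2024, Theorems 3.4 and 3.5) also give lower bounds on a probability of learnability for two-layer networks, which tend to $1$ as $m_h$ and $r/m_h$ grow. For the classifiers of Definition 2.2, Theorem 3.2 gives learnability outright as soon as $r\ge n/2$, already with $m_h=1$.
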